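\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf Inference robust to $o(n^{3/4})$ outliers\\ with an unknown error distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Root-$n$ inference in linear regression withstands at most $o(\sqrt n)$ unrestricted outliers. We show that the limit becomes $o(n^{3/4})$ when the outliers are shifts of more than logarithmic size added to an independent error. The shifts may depend on the regressors in any way. The error distribution is unknown and only needs a finite variance, so the outliers can be far smaller than many legitimate errors. Our estimator corrects an $\ell_1$-penalized fit with the empirical characteristic function of the residuals. It is asymptotically equivalent to least squares on the uncontaminated sample. We prove that neither the exponent $3/4$ nor the logarithmic size can be improved, and we determine the minimax rate. If all shifts have the same sign, any vanishing proportion of outliers is allowed. For Student errors, the critical size of the shifts is only $\log\log n$.
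\end{abstract}

\section{Introduction}

We study inference on the slope $\beta$ in the regression
\begin{equation}\label{model}
y_i=\beta_0+x_i^\top\beta+\alpha_i+\epsilon_i,\qquad i=1,\dots,n.
\end{equation}
The triples $(x_i,\alpha_i,\epsilon_i)$ are i.i.d., and $x_i\in\R^K$ has a positive definite covariance matrix $\Sigma$. The error $\epsilon_i$ has mean zero, variance $\sigma^2\in(0,\infty)$ and an unknown distribution. The shift $\alpha_i$ is nonzero with probability at most $p$, in which case observation $i$ is an outlier.

Beyhum (2019) penalizes the $\ell_1$-norm of the shifts and recovers the limit distribution that ordinary least squares (OLS) would have without outliers. His condition allows $o(\sqrt n/\log n)$ outliers for Gaussian data, and fewer for heavier tails. How many outliers are compatible with this kind of inference? For unrestricted shifts the answer is at most $o(\sqrt n)$, because a bias of order $p$ cannot be avoided.

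We answer the question for outliers that are gross errors added on top of the usual noise:
\begin{equation}\label{gross}
\epsilon_i\text{ is independent of }(x_i,\alpha_i),\qquad\text{and}\qquad |\alpha_i|\ge a\text{ whenever }\alpha_i\ne0.
\end{equation}
Which units are shifted, in which direction and by how much can all depend on the regressors. Recording mistakes that are more frequent in some groups fit this description. So does a treatment that has a common effect on most units and a markedly different one on a minority. The simulation design of Beyhum (2019) also satisfies \eqref{gross}.

If $a$ dominates the largest error, one can find the outliers and delete them. The difficult case is that of outliers buried in the noise. For example, with Student errors and $a=\log n$, the number of legitimate errors above $a$ is $n$ up to a power of $\log n$. The size of a residual then does not reveal whether it belongs to an outlier. We obtain the following results.

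\begin{enumerate}
\item Let $a/\log n\to\infty$ and $np=o(n^{3/4})$. One estimator is asymptotically equivalent to OLS on the uncontaminated sample for every error distribution with finite variance. It also tolerates $o(\sqrt n)$ further observations that are corrupted arbitrarily. If the shifts all have the same sign, $p\to0$ suffices.
\item The exponent $3/4$ is sharp. For errors with a bounded moment of order $q\ge2$ and $a\ge C\log n$, the minimax rate for $\beta$ is
\[
n^{-1/2}+p\min(p,a^{-q}).
\]
The obstruction persists when the error distribution is not allowed to change with $n$.
\item The size of the shifts needed for root-$n$ consistency is of order $\log n$ in general, $\sqrt{\log n}$ for Gaussian errors and $\log\log n$ for Student errors. Each of these three orders is necessary even if the error distribution is known.
\end{enumerate}

The exponent has a simple explanation. Outliers distort our knowledge of the error distribution by an amount $p$. That knowledge is needed to remove their bias, which is itself of order $p$. A bias $p^2$ remains, and it is negligible exactly when $p=o(n^{-1/4})$.

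\medskip
\textbf{Related literature.} A first line of work penalizes the shifts; see She and Owen (2011) and Beyhum (2019, 2020). Beyhum's results do not require \eqref{gross}, but they stay below $\sqrt n$ outliers, as the lower bound for Huber's contamination model dictates (Chen, Gao and Ren, 2018). Fan, Tang and Shi (2018) allow many more outliers. Their shifts are deterministic, hence unrelated to the regressors, and their two-step estimator removes those that dominate the largest error. Contamination that is independent of the regressors does not bias the slope, and a large amount of it can be tolerated (d'Orsi, Novikov and Steurer, 2021; Xie, Gao and Lafferty, 2025). For contaminated responses that depend on Gaussian regressors, Diakonikolas, Gao, Kane, Pensia and Xie (2026) improve on the rate $p$ by a logarithmic factor.

A second line estimates a location parameter under mean shifts of unrestricted size by Fourier methods. Cai and Jin (2010) and Kotekal and Gao (2025) treat Gaussian noise, where the gain over the rate $p$ is again logarithmic. Diakonikolas, Iakovidis, Kane and Liu (2026) treat a general known noise distribution. Like them, we use compactly supported characteristic functions to construct hard instances. We know of no earlier root-$n$ result with polynomially more than $\sqrt n$ outliers that depend on the regressors and are hidden in heavy-tailed noise of unknown distribution.

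Our estimator builds on the functional least squares of Chambers and Heathcote (1981), which maximizes the modulus of the residual characteristic function at one frequency. We combine frequencies with weights that cancel the outliers. Taking the logarithm of a Fourier transform to separate a signal from its shifted copies is the cepstrum idea of Bogert, Healy and Tukey (1963). The weights come from the products of sinc functions of Ingham (1934).

\medskip
\textbf{Notations.} We write $|\cdot|$ for the Euclidean or operator norm, $\ii$ for the imaginary unit, and $\sinc v=\sin(v)/v$. The characteristic function of the errors is $\phi$. The point mass at $v$ is $\delta_v$, convolution is $*$, and $\|\cdot\|_1$ is the $L^1$ or total variation norm. The abbreviation w.p.a.~1 stands for ``with probability approaching one''. The positive constants $c$ and $C$ may change from line to line and never depend on $n$.

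\section{Linear regression with separated shifts}

\subsection{Framework}

The dimension $K$ and the distribution of $x_i$ are fixed. The quantities $p$ and $a$ and the conditional distribution of $\alpha_i$ given $x_i$ depend on $n$. Unless stated otherwise, the error distribution is fixed. Conditions \eqref{model} and \eqref{gross} are maintained throughout.

After the sample has been drawn, an adversary who sees it may replace up to $m$ pairs $(x_i,y_i)$ by arbitrary values. This accounts for a few leverage points, small shifts, or shifts that depend on the errors. The intercept is a nuisance parameter, since shifts that are independent of $x_i$ can be absorbed in it and in the error.

\subsection{Estimation procedure}

A first-order calculation, which only serves as motivation, shows why thresholding the residuals is not enough. Let $f$ be the Student density with $\nu$ degrees of freedom. Let $\psi$ be an odd score that is nonnegative on $[0,\infty)$, as for soft thresholding, hard thresholding or trimming. For $a\ge1$,
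\[
\E\,\psi(\epsilon+a)=\int_0^\infty\psi(v)\{f(v-a)-f(v+a)\}\,dv\ \ge\ c\,a^{-\nu-2}\int_0^\infty\psi(v)|f'(v)|\,dv .
\]
The last integral is half the slope of the estimating equation. The first-order bias can therefore be of order at least $pa^{-\nu-2}$, which is $p$ up to logarithms when $a$ is logarithmic.

Our estimator has two tuning parameters: a scale $M\ge1$ and an index $\gamma\in(0,\infty]$. The choice $\gamma=\infty$ is always valid. Let $w_i=\one\{|x_i|\le M\}$. We start from the penalized estimator
\begin{equation}\label{lasso}
(\tilde\beta_0,\tilde\beta,\tilde\alpha)\in\operatorname*{arg\,min}_{b_0\in\R,\ b\in\R^K,\ v\in\R^n}\ \sum_{i=1}^n w_i\Big\{\tfrac12(y_i-b_0-x_i^\top b-v_i)^2+M|v_i|\Big\}.
\end{equation}

Next we define a kernel. With the convention $1/\infty=0$, put
\[
J=\lceil4\log n\rceil,\qquad \ell_j=j^{-1/\gamma},\qquad B=J^{1/\gamma},\qquad d_n=\sum_{j=1}^J\ell_j .
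\]
Let $k_0$ be the probability density proportional to $\one\{|t|\le B\}\prod_{j\le J}\sinc^2(\ell_jt)$. Let $k=k_0*\vartheta$, where $\vartheta(t)=\frac{15}{16}(1-t^2)_+^2$. Then $k$ is an even, continuously differentiable density supported in $[-2B,2B]$.

Write $x^{\otimes0}=1$, $x^{\otimes1}=x$ and $x^{\otimes2}=xx^\top$, and set
\[
S_j(t,b)=\frac1n\sum_{i=1}^nw_i\,x_i^{\otimes j}\,e^{\ii t(y_i-x_i^\top b)/M},\qquad
U(b)=-M\int k'(t)\,\im\frac{S_1(t,b)}{S_0(t,b)}\,dt .
\]
The ratio is replaced by zero when $|S_0(t,b)|<1/n$. Let $\hat\Sigma$ be the covariance matrix of the empirical distribution of the $x_i$ with $w_i=1$. Our estimator $\hat\beta$ is the result of $\lceil\log_2n\rceil$ steps of
\begin{equation}\label{iter}
b^{(l+1)}=b^{(l)}+\hat\Sigma^{-1}U(b^{(l)}),\qquad b^{(0)}=\tilde\beta .
\end{equation}
If $\hat\Sigma$ is singular, we take $\hat\beta=\tilde\beta$.

The point of the ratio is that the expectations of $S_0$ and $S_1$ share the factor $\phi(t/M)$. The unknown error distribution thus cancels from the population equation.

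\subsection{Assumptions and results}

The first assumption links $\gamma$ to the errors.

\begin{assumption}\label{aserr}
There is $\tau\ge\sigma$ such that $|\phi(t)|\ge\frac12\exp(-|\tau t|^\gamma)$ for all $t$. For $\gamma=\infty$, this means that $|\phi(t)|\ge\frac12$ for $|t|\le1/\tau$.
\end{assumption}

For $\gamma=\infty$ this is no restriction: it holds with $\tau=\sigma$ because $\re\phi(t)\ge1-\sigma^2t^2/2$. For finite $\gamma$, it holds for some $\tau$ as soon as $|\phi(t)|\ge ce^{-C|t|^\gamma}$. This gives the following cases.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Error distribution & $\gamma$ & Order of $d_n$\\ \hline
Any distribution with finite variance & $\infty$ & $\log n$\\
Gaussian, Gaussian scale mixture, infinitely divisible & $2$ & $\sqrt{\log n}$\\
Student, logistic & $1$ & $\log\log n$\\
Laplace, centered gamma & $1/2$ & $1$\\ \hline
\end{tabular}
\end{center}

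In this subsection, constants depend only on $\gamma$, $\tau$ and the distribution of $x_i$. Among them, $M_0$ is sufficiently large and $c_0$ is sufficiently small.

\begin{assumption}\label{astune}
For $n$ large enough, $M_0\le M\le\log n$, $\ a\ge2Md_n$, $\ M^4Bp\le c_0$ and $m\le\sqrt n$.
\end{assumption}

The kernel has two properties, which are proved in Appendix A.

\begin{lemma}\label{kernel}
\begin{itemize}
\item[(i)] The function $g(u)=-\int k'(t)\sin(tu)\,dt$ satisfies $g(0)=0$, $|g|\le2$, and $|g(u)|\le C/n$ for $|u|\ge2d_n$.
\item[(ii)] Under Assumption \ref{aserr} and for $M\ge M_0$,
\[
\inf_{|t|\le2B}|\phi(t/M)|\ge\tfrac12n^{-1/8},\qquad \int(1+t^2)\,\frac{k(t)+|k'(t)|}{|\phi(t/M)|^2}\,dt\le C .
\]
\end{itemize}
\end{lemma}

We now compute the bias, which is the central step. Let $\E_M$ denote expectation given $|x_i|\le M$, and let $\bar x=\E_Mx_i$. We take $M_0$ so large that $\pi_M=\PP(|x_i|\le M)\ge1/2$. The population counterpart of $U(\beta)$ is
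\[
D=-M\int k'(t)\im\mu(t)\,dt,\qquad \mu(t)=\frac{\E_M[x_ie^{\ii t\alpha_i/M}]}{\E_M[e^{\ii t\alpha_i/M}]} .
\]

\begin{lemma}\label{bias}
Under Assumption \ref{astune}, $|D|\le C(M^2p^2+1/n)$. If all nonzero shifts have the same sign, then $|D|\le C/n$.
\end{lemma}

\begin{proof}
Consider the real measures $\xi=\E_M[(x_i-\bar x)(\delta_{\alpha_i}-\delta_0)]$ and $\rho=\E_M[\delta_0-\delta_{\alpha_i}]$, the first of which is vector valued. Both are supported in $\{0\}\cup\{|v|\ge a\}$. They satisfy $\|\xi\|_1\le8Mp$ and $\|\rho\|_1\le4p\le1/2$. We have
\[
\mu(t)-\bar x=\frac{\int e^{\ii tv/M}\xi(dv)}{1-\int e^{\ii tv/M}\rho(dv)}=\sum_{j\ge0}\int e^{\ii tv/M}(\xi*\rho^{*j})(dv),
\]
and therefore
\[
D=M\sum_{j\ge0}\int g(v/M)\,(\xi*\rho^{*j})(dv).
\]
By Lemma \ref{kernel}(i), the term $j=0$ contributes at most $CM^2p/n\le C/n$. The other terms contribute at most $16M^2p\sum_{j\ge1}(4p)^j\le CM^2p^2$. If the shifts have one sign, every $\xi*\rho^{*j}$ is supported in $\{0\}\cup\{|v|\ge a\}$, so the bound $|g|\le C/n$ applies to all terms.
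\end{proof}

Thus a single shift has no effect beyond order $1/n$. Bias arises only from combinations of shifts of opposite signs that nearly cancel. Controlling the sampling error, as we do in Appendix B, yields the rate of convergence.

\begin{theorem}\label{rate}
Under Assumptions \ref{aserr} and \ref{astune},
\[
\hat\beta-\beta=O_P\Big(\frac1{\sqrt n}+M^2p^2+M^2\frac mn\Big).
\]
If all nonzero shifts have the same sign, the term $M^2p^2$ can be omitted. The result remains true if $\beta_0$, $\beta$ and the error distribution vary with $n$, provided that $\gamma$ and $\tau$ do not.
\end{theorem}

With $M$ fixed, $\hat\beta$ is root-$n$ consistent with $O(n^{3/4})$ outliers of size at least $Cd_n$. With $\gamma=\infty$ and shifts of one sign, it is root-$n$ consistent even when $p$ is a small constant. Letting $M$ diverge gives the OLS limit distribution.

\begin{theorem}\label{clt}
Let Assumptions \ref{aserr} and \ref{astune} hold. Suppose that $M\to\infty$, $M^4Bp\to0$, $M^2m/\sqrt n\to0$ and $M^2p^2\sqrt n\to0$. The last condition is not needed if all nonzero shifts have the same sign. Then
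\[
\sqrt n(\hat\beta-\beta)=\Sigma^{-1}\frac1{\sqrt n}\sum_{i=1}^n(x_i-\E x_i)\epsilon_i+o_P(1)\ \xrightarrow{d}\ \mathcal N(0,\sigma^2\Sigma^{-1}),
\]
where the sum is over the sample before replacement. Moreover, $\hat\Sigma\xrightarrow{\PP}\Sigma$ and
\[
\hat\sigma^2=\frac1n\sum_{i=1}^n\min\{(y_i-\tilde\beta_0-x_i^\top\tilde\beta)^2,M^2\}\xrightarrow{\PP}\sigma^2 .
\]
\end{theorem}

Appendix C contains the proof. The leading term is that of OLS on the uncontaminated sample, so the usual Wald tests and confidence intervals are asymptotically valid. Taking $M\to\infty$ slowly enough gives our main conclusion.

\begin{corollary}\label{main}
Let Assumption \ref{aserr} hold, and suppose that
\[
np=o(n^{3/4}),\qquad a/d_n\to\infty,\qquad m=o(\sqrt n).
\]
There is a choice of $M$, depending only on $\gamma$ and on the sequences $p$, $a$ and $m$, for which the conclusions of Theorem \ref{clt} hold. If $\gamma=\infty$ and the shifts have one sign, the first condition can be replaced by $p\to0$.
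\end{corollary}

No knowledge of the model is needed if one gives up logarithmic factors. The choice $\gamma=\infty$, $M=\log n$ works for every error distribution whenever $np=o(n^{3/4}/\log n)$, $a\ge12\log^2n$ and $m=o(\sqrt n/\log^2n)$.

\subsection{Optimality}

In this subsection $m=0$ and the first regressor is bounded, as a treatment indicator would be. We normalize it so that $|x_{i1}|\le1$. The distribution of $x_i$ is otherwise arbitrary. Estimators may be randomized and may depend on $p$ and $a$.

Fix $q\ge2$. Let $\mathcal P_q(p,a)$ be the set of models \eqref{model}--\eqref{gross} with this distribution of $x_i$ and with $\E|\epsilon_i|^q\le1$.

\begin{theorem}\label{minimax}
There are positive constants $p_0$, $C_0$ and $c$ with the following property. For any sequences $p\le p_0$ and $a\ge C_0\log n$, put
\[
r_n=n^{-1/2}+p\min(p,a^{-q}).
\]
Then some estimator has error $O_P(r_n)$ uniformly over $\mathcal P_q(p,a)$, and
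\[
\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup_{\mathcal P_q(p,a)}\PP\big(|\check\beta-\beta|\ge cr_n\big)\ge\frac14 .
\]
\end{theorem}

The rate is attained by $\hat\beta$ when $p\le a^{-q}$ and by trimming otherwise. In this range of $p$ and $a$, uniform root-$n$ consistency is therefore possible if and only if $np=O(n^{3/4}+\sqrt n\,a^q)$.

The least favorable error distributions in Theorem \ref{minimax} change with $n$. The next result gives the converse of Corollary \ref{main} for a fixed error distribution.

\begin{theorem}\label{fixed}
Suppose that $a^q=o(n^{1/4})$ and that $np$ is not $o(n^{3/4})$. Take any sequence of estimators $\check\beta$. There exist $\beta_0$, $\beta$ and an error distribution with finite $q$th moment, none of which depends on $n$, and shifts satisfying \eqref{gross} with $\PP(\alpha_i\ne0)\le p$, such that $\sqrt n(\check\beta-\beta)$ does not converge to a centered normal distribution. If $np/n^{3/4}$ is unbounded, they can be chosen so that $\sqrt n(\check\beta-\beta)$ is not bounded in probability.
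\end{theorem}

Both theorems are proved in Appendix D. Our last result, proved in Appendix E, concerns the size of the shifts.

\begin{theorem}\label{size}
Let $p\ge n^{-1/2+\kappa}$ for some $\kappa>0$. Consider one of the following cases:
\begin{itemize}
\item[(i)] $\gamma=1$, and the errors are Student with $\nu>2$ degrees of freedom;
\item[(ii)] $\gamma=2$, and the errors are standard Gaussian;
\item[(iii)] $\gamma=\infty$, and the error density is proportional to $\sinc^{2l}(v)+\sinc^{2l}(v+\pi/2)$ for an integer $l\ge2$.
\end{itemize}
There is $c>0$ such that, if $a\le cd_n$, no estimator is root-$n$ consistent uniformly over the coefficients and the shifts, even if the error distribution is known.
\end{theorem}

The independence between shifts and errors in \eqref{gross} cannot be dropped either. Take standard Gaussian errors and two regression functions $0$ and $u(x)\in[0,p]$. The two conditional densities of $y_i$ have a common part of mass at least $1-p$. Shifts that depend on $\epsilon_i$ can send the remaining mass, except for an arbitrarily small portion, to the same distant point in both models. Slopes that differ by a multiple of $p$ are then indistinguishable, however large $a$ is.

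\section{Computation}

The procedure requires one convex program and a logarithmic number of explicit updates.
\begin{enumerate}
\item Solve \eqref{lasso}. As in Beyhum (2019), one can alternate between least squares for $(b_0,b)$ and soft thresholding for $v$, here at the level $M$.
\item Compute $k'=k_0*\vartheta'$, which depends only on $n$ and $\gamma$.
\item Iterate \eqref{iter}. Each step is a one-dimensional integral whose integrand takes $O(nK)$ operations to evaluate.
\end{enumerate}
Where the safeguard on $S_0$ is inactive, $U$ is the gradient of $b\mapsto-M^2\int t^{-1}k'(t)\log|S_0(t,b)|\,dt$. Step 3 is thus a preconditioned gradient method for a weighted combination of functional least squares criteria. Our results are asymptotic and treat the integrals as exact. We have not optimized the constants or studied finite-sample performance.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

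Beyhum, J. (2019). Inference robust to outliers with $\ell_1$-norm penalization. arXiv preprint.

Beyhum, J. (2020). High-dimensional inference robust to outliers with $\ell_1$-norm penalization. arXiv:2012.14118.

Bogert, B. P., Healy, M. J. R. and Tukey, J. W. (1963). The quefrency alanysis of time series for echoes. In \emph{Proceedings of the Symposium on Time Series Analysis}. Wiley.

Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Annals of Statistics} 38.

Chambers, R. L. and Heathcote, C. R. (1981). On the estimation of slope and the identification of outliers in linear regression. \emph{Biometrika} 68.

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Annals of Statistics} 46.

Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.

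Diakonikolas, I., Iakovidis, G., Kane, D. M. and Liu, S. (2026). Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130.

d'Orsi, T., Novikov, G. and Steurer, D. (2021). Consistent regression when oblivious outliers overwhelm. \emph{International Conference on Machine Learning}.

Fan, J., Tang, R. and Shi, X. (2018). Partial consistency with sparse incidental parameters. \emph{Statistica Sinica} 28.

Ingham, A. E. (1934). A note on Fourier transforms. \emph{Journal of the London Mathematical Society} 9.

Kotekal, S. and Gao, C. (2025). Optimal estimation of the null distribution in large-scale inference. \emph{IEEE Transactions on Information Theory} 71.

Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.

She, Y. and Owen, A. B. (2011). Outlier detection using nonconvex penalized regression. \emph{Journal of the American Statistical Association} 106.

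Xie, D., Gao, C. and Lafferty, J. (2025). Confidence intervals for linear models with arbitrary noise contamination. arXiv:2511.07605.

\endgroup

\appendix
\section*{Appendices}

\section{Proof of Lemma \ref{kernel}}

Write $\mathcal Fh(u)=\int h(t)e^{\ii tu}dt$. Let $P(t)=\prod_{j\le J}\sinc^2(\ell_jt)$ and $L^2=\sum_{j\le J}\ell_j^2\in[1,J]$. We use
\[
1-v^2/3\le\sinc^2v\le\exp\{-\min(v^2,1)/3\}.
\]
The first inequality gives $P\ge2/3$ on $[-1/L,1/L]\subset[-B,B]$. Hence $\int_{-B}^BP\ge1/L$.

\medskip\noindent\textbf{Proof of (i).} The function $\mathcal FP$ is continuous. It is proportional to a convolution of triangular functions supported in the intervals $[-2\ell_j,2\ell_j]$, so it vanishes for $|u|\ge2d_n$. For $|t|\ge B$ we have $\ell_j|t|\ge1$ for every $j$, and so $P(t)\le t^{-2}e^{-(J-1)/3}$. For $|u|\ge2d_n$ it follows that
\[
|\mathcal Fk_0(u)|\le L\int_{|t|>B}P\le2\sqrt J\,e^{-(J-1)/3}\le C/n .
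\]
Integration by parts gives $g(u)=u\,\mathcal F\vartheta(u)\,\mathcal Fk_0(u)$. Since $|u\,\mathcal F\vartheta(u)|\le\|\vartheta'\|_1\le2$ and $|\mathcal Fk_0|\le1$, part (i) follows.

\medskip\noindent\textbf{Proof of (ii).} If $\gamma=\infty$ and $M\ge2\tau$, then $B=1$ and $|\phi(t/M)|\ge1/2$ on $[-2,2]$. Since $\|k'\|_1\le2$, both claims hold.

Let $\gamma<\infty$. For $|t|\le B$, the sum $\sum_j\min(\ell_j^2t^2,1)$ is at least $L^2\min(t^2,1)$. It is also at least $\lfloor|t|^\gamma\rfloor$. Averaging the two bounds gives
\[
k_0(t)\le CL\exp\{-L^2\min(t^2,1)/6-|t|^\gamma/6\},
\qquad\text{hence}\qquad\int k_0(t)e^{|t|^\gamma/12}dt\le C .
\]
Take $M_0$ such that $(2\tau/M_0)^\gamma\le1/48$. For $|t|\le2B$, we get $|\phi(t/M)|\ge\frac12e^{-J/48}\ge\frac12n^{-1/8}$. For $|v|\le1$, the inequality $|t+v|^\gamma\le2^\gamma(|t|^\gamma+1)$ gives $|\phi((t+v)/M)|^{-2}\le Ce^{|t|^\gamma/24}$. The bound on the integral now follows from $k+|k'|\le k_0*(\vartheta+|\vartheta'|)$. \qed

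\section{Proof of Theorem \ref{rate}}

Let $\Sigma_M$ be the covariance matrix of $x_i$ under $\E_M$. We take $M_0\ge\max(1,\tau^2)$ so large that $\Sigma_M\succeq\Sigma/2$ for $M\ge M_0$. Throughout, $n$ is large, and $M$ and $B$ are bounded by powers of $\log n$. Sums that involve $\alpha_i$ or $\epsilon_i$ refer to the sample before replacement.

\subsection{The penalized estimator}

Put $z_i=(1,x_i^\top)^\top$, $\theta=(\beta_0,\beta)$ and $\tilde\theta=(\tilde\beta_0,\tilde\beta)$.

\begin{lemma}\label{prelim}
There is a number $e_M$ with $|e_M|\le\sigma^2/M$ such that, for $\theta_M=(\beta_0+e_M,\beta)$ and a constant $C_1\ge1$,
\[
|\tilde\theta-\theta_M|\le C_1M^2p+O_P(M^2/\sqrt n).
\]
\end{lemma}

\begin{proof}
Minimizing \eqref{lasso} over $v$ and dividing by $n$ leaves the convex Huber criterion $Q$, whose score is $\psi^H(e)=\max(-M,\min(e,M))$. We have
\begin{equation}\label{huberloc}
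|\E\psi^H(\epsilon_i-e)+e|\le\E(|\epsilon_i-e|-M)_+\le\frac{\sigma^2+e^2}{4M}.
\end{equation}
By the intermediate value theorem, $\E\psi^H(\epsilon_i-e_M)=0$ for some $|e_M|\le\sigma^2/M\le1$.

Fix $R_0$ such that $\E[z_iz_i^\top\one\{|x_i|\le R_0\}]$ is positive definite. Call an observation \emph{central} if it has not been replaced and satisfies $\alpha_i=0$, $|x_i|\le R_0$ and $|\epsilon_i|\le M/2$. If $M_0$ is large and $c_0$ is small, then $n^{-1}\sum_{\text{central}}z_iz_i^\top\succeq c_1I$ w.p.a.~1 for a constant $c_1>0$. On the ball of radius $2$ around $\theta$, all central residuals lie in $[-M,M]$. Hence $Q$ is $c_1$-strongly convex on that ball. Together with global convexity, this gives
\begin{equation}\label{convex}
|\theta'-\theta|\le1\ \text{ and }\ |\nabla Q(\theta')|<c_1/2\quad\Longrightarrow\quad|\tilde\theta-\theta'|\le2|\nabla Q(\theta')|/c_1 .
\end{equation}

The vector $n^{-1}\sum_iw_iz_i\psi^H(\epsilon_i-e_M)$ is an average of independent centered terms bounded by $2M^2$, so it is $O_P(M^2/\sqrt n)$. It differs from $-\nabla Q(\theta_M)$ only through the shifted and the replaced observations. Their proportion is at most $p+O_P(n^{-1/2})$. Thus $|\nabla Q(\theta_M)|\le4M^2p+O_P(M^2/\sqrt n)$, and \eqref{convex} applies.
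\end{proof}

\subsection{The update is a contraction}

Let
\[
r=C_1M^2p+n^{-1/3},\qquad\mathcal B=\{b:|b-\beta|\le r\},\qquad\eta=M^4Bp+n^{-1/6}.
\]
Then $\tilde\beta\in\mathcal B$ w.p.a.~1, and $M^2r+Br\le C\eta$. For $|t|\le2B$ and $j=0,1,2$, define
\[
\bar S_j(t,b)=\frac{e^{-\ii t\beta_0/M}S_j(t,b)}{\pi_M\,\phi(t/M)},\qquad
h_j(t,b)=\E_M\big[x_i^{\otimes j}e^{\ii t\{\alpha_i-x_i^\top(b-\beta)\}/M}\big].
\]
Without replacements, $\E\bar S_j=h_j$ by \eqref{gross}.

The shifts may be huge, so we avoid any claim of uniformity in $t$. Call $t$ \emph{good} if $|\bar S_j(t,b)-h_j(t,b)|\le n^{-1/5}$ for $j=0,1,2$ and all $b\in\mathcal B$, and \emph{bad} otherwise. By Lemma \ref{kernel}(ii), $t$ is good as soon as each $S_j(t,\cdot)$ is within $n^{-1/3}$ of its expectation without replacements, uniformly on $\mathcal B$.

The summands of $S_j$ are bounded by $M^2$ and are $2BM^2$-Lipschitz in $b$. Replacements change $S_j$ by at most $2M^2/\sqrt n$. Hoeffding's inequality on a $1/n$-net of $\mathcal B$ therefore shows that each fixed $t$ is bad with probability at most $Cn^K\exp(-cn^{1/3}/M^4)\le n^{-4}$. By Fubini's theorem and Markov's inequality, w.p.a.~1 the frequency $0$ is good and
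\begin{equation}\label{bad}
\int_{\text{bad}}(1+|t|)\,|k'(t)|\,dt\le n^{-3}.
\end{equation}
We work on this event. Let $U^\circ$ be defined as $U$, with the integral restricted to good frequencies. The safeguarded ratio is at most $Mn$, so $|U(b)-U^\circ(b)|\le1/n$ for all $b$.

For good $t$ and $b\in\mathcal B$,
\begin{equation}\label{close}
|\bar S_j(t,b)-\E_Mx_i^{\otimes j}|\le M^j\big(4p+|t|\,|b-\beta|+n^{-1/5}\big).
\end{equation}
Since $Br\le C\eta$ is small, $|\bar S_0|\ge1/2$, and the safeguard is inactive. Let $V=S_2/S_0-S_1S_1^\top/S_0^2$, which is unchanged when each $S_j$ is replaced by $\bar S_j$. By \eqref{close},
\[
|V(t,b)-\Sigma_M|\le C(1+|t|)\eta .
\]
In particular $|\hat\Sigma-\Sigma_M|\le C\eta$, because $\hat\Sigma=V(0,b)$.

The Jacobian of $S_1/S_0$ in $b$ is $-(\ii t/M)V$. Using $\int tk'(t)\,dt=-1$, Lemma \ref{kernel}(ii) and \eqref{bad}, we obtain, uniformly on $\mathcal B$,
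\[
\frac{\partial U^\circ}{\partial b^\top}=\int_{\text{good}}tk'(t)\re V(t,b)\,dt=-\Sigma_M+O(\eta).
\]
Consequently, whenever $b^{(l)}\in\mathcal B$,
\begin{equation}\label{contract}
\big|b^{(l+1)}-\beta-\hat\Sigma^{-1}U^\circ(\beta)\big|\le C\eta\,|b^{(l)}-\beta|+C/n .
\end{equation}
We take $c_0$ small enough that $C\eta\le1/2$ here.

\subsection{Expansion at the true value}

Define
\[
Z(t)=\frac{\sum_iw_i(x_i-\mu(t))e^{\ii t(\alpha_i+\epsilon_i)/M}}{n\pi_M\phi(t/M)},\qquad
Z_0(t)=\frac{\sum_iw_i(x_i-\bar x)e^{\ii t\epsilon_i/M}}{n\pi_M\phi(t/M)} .
\]
Both are sums of independent centered terms. Since $|\mu(t)-\bar x|\le CMp$,
\[
\E|Z(t)|^2\le\frac C{n|\phi(t/M)|^2},\qquad\E|Z(t)-Z_0(t)|^2\le\frac{CM^2p}{n|\phi(t/M)|^2}.
\]
For good $t$ and $b=\beta$,
\[
\frac{S_1}{S_0}-\mu(t)=\frac{\bar S_1-\mu(t)\bar S_0}{\bar S_0}=\frac{Z(t)}{\bar S_0}+O\Big(\frac{Mm}{n|\phi(t/M)|}\Big),
\]
and $|1/\bar S_0-1|\le C(p+n^{-1/5})$ by \eqref{close}.

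Integrate the imaginary part against $-Mk'$ and use Lemma \ref{kernel}(ii). Replacing $Z/\bar S_0$ by $Z_0$ costs
\[
O_P\big(n^{-1/2}\{M^2\sqrt p+Mp+Mn^{-1/5}\}\big)=O_P(\sqrt{\eta/n}).
\]
Since $|\mu|+|Z_0|\le CMn^{1/8}$, \eqref{bad} lets us restore the bad frequencies in the integrals of $\mu$ and $Z_0$ at a cost $O(1/n)$. Therefore
\begin{equation}\label{expand}
U^\circ(\beta)=\frac1{n\pi_M}\sum_{i=1}^nw_i(x_i-\bar x)\psi_n(\epsilon_i)+D+O_P\Big(\sqrt{\frac\eta n}+M^2\frac mn\Big),
\end{equation}
where $\psi_n(e)=-M\int k'(t)\im\{e^{\ii te/M}/\phi(t/M)\}\,dt$. Integration by parts gives
\[
\psi_n(e)=\int k(t)\im H(t/M,e)\,dt,\qquad H(s,e)=\Big(\ii e-\frac{\phi'(s)}{\phi(s)}\Big)\frac{\exp(\ii se)}{\phi(s)} .
\]
Because $|\phi'|\le\sigma$,
\begin{equation}\label{Hbound}
\|H(s,\epsilon_i)-\ii\epsilon_i\|_{L^2}\le3\sigma/|\phi(s)|^2 .
\end{equation}
Minkowski's inequality and Lemma \ref{kernel}(ii) yield $\|\psi_n(\epsilon_i)\|_{L^2}\le C$. The first term in \eqref{expand} has centered summands, so it is $O_P(n^{-1/2})$.

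\subsection{End of the proof}

By \eqref{expand} and Lemma \ref{bias}, $|U^\circ(\beta)|\le CM^2p^2+O_P(M^2/\sqrt n)$. For $c_0$ small, it follows that $|\hat\Sigma^{-1}U^\circ(\beta)|+C/n\le r/2$ w.p.a.~1. By \eqref{contract} and induction, all iterates then stay in $\mathcal B$, and
\[
|b^{(l)}-\beta|\le2^{-l}r+C\big(|U^\circ(\beta)|+1/n\big).
\]
Using this bound in \eqref{contract} at the last step gives
\begin{equation}\label{final}
\hat\beta-\beta=\hat\Sigma^{-1}U^\circ(\beta)+O\big(\eta|U^\circ(\beta)|+1/n\big)\qquad\text{w.p.a.~1}.
\end{equation}
The theorem follows from \eqref{expand}, \eqref{final} and Lemma \ref{bias}. The error distribution entered the bounds only through $\gamma$ and $\tau$. \qed

\section{Proof of Theorem \ref{clt}}

Now $\eta\to0$, $\pi_M\to1$ and $\Sigma_M\to\Sigma$, so $\hat\Sigma$ is consistent. By Lemma \ref{bias}, \eqref{expand} and \eqref{final},
\[
\sqrt n(\hat\beta-\beta)=\Sigma^{-1}\frac1{\sqrt n}\sum_{i=1}^nw_i(x_i-\bar x)\psi_n(\epsilon_i)+o_P(1).
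\]
Since $\phi'(0)=0$, dominated convergence shows that the left side of \eqref{Hbound} tends to $0$ as $s\to0$. Split the integral defining $\psi_n$ at $|t|=\sqrt M$. By \eqref{Hbound} and Lemma \ref{kernel}(ii),
\[
\|\psi_n(\epsilon_i)-\epsilon_i\|_{L^2}\le\sup_{|s|\le M^{-1/2}}\|H(s,\epsilon_i)-\ii\epsilon_i\|_{L^2}+C/M\to0 .
\]
By independence, $w_i(x_i-\bar x)\psi_n(\epsilon_i)-(x_i-\E x_i)\epsilon_i$ is centered and tends to $0$ in $L^2$. This proves the expansion, and the central limit theorem gives the limit distribution.

Removing the shifts and undoing the replacements changes $\hat\sigma^2$ by at most $M^2\{p+O_P(n^{-1/2})\}=o_P(1)$. The map $e\mapsto\min(|e|,M)$ is $1$-Lipschitz. Hence the square root of the resulting average differs from $\{n^{-1}\sum_i\min(\epsilon_i^2,M^2)\}^{1/2}$ by at most $|\tilde\theta-\theta|(n^{-1}\sum_i|z_i|^2)^{1/2}$. This is $o_P(1)$ by Lemma \ref{prelim}. Finally, $n^{-1}\sum_i\min(\epsilon_i^2,M^2)\xrightarrow{\PP}\sigma^2$, because $\E(\epsilon_i^2-M^2)_+\to0$. \qed

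\section{Proofs of Theorems \ref{minimax} and \ref{fixed}}

\subsection{Two models with almost the same distribution}

Fix an even Schwartz probability density $f_0$ whose Fourier transform is supported in $[-1,1]$. One can take the normalized square of the Fourier transform of a smooth, real, even function supported in $[-1/2,1/2]$.

\begin{lemma}\label{deriv}
There is $C_2\ge1$ such that, for every $A\ge1$, some odd function $\Gamma$ supported in $[-A,A]$ satisfies $\|\Gamma\|_1\le C_2$ and $\|\Gamma*f_0+f_0'\|_1\le C_2e^{-A/4}$.
\end{lemma}

\begin{proof}
Let $W_0$ be a real even Schwartz function with $\mathcal FW_0=1$ on $[-2,2]$, and put $W(v)=W_0(v)e^{-v^2/A}$. Then $\mathcal FW$ is the convolution of $\mathcal FW_0$ with the distribution $\mathcal N(0,2/A)$. On $[-1,1]$, this gives $|\mathcal FW-1|+|(\mathcal FW)'|\le Ce^{-A/4}$. The inequality $\|h\|_1\le C(\|\mathcal Fh\|_{L^2}+\|(\mathcal Fh)'\|_{L^2})$ now yields
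\[
\|W'*f_0-f_0'\|_1=\|W*f_0'-f_0'\|_1\le Ce^{-A/4}.
\]
Also, $|W'(v)|\le(|W_0'(v)|+2|vW_0(v)|)e^{-v^2/A}$. Thus $\|W'\|_1\le C$ and $\int_{|v|>A}|W'|\le Ce^{-A}$. Take $\Gamma=-W'\one_{[-A,A]}$.
\end{proof}

The next lemma is the core of the lower bound. A bump of mass about $s$ in the left tail of the errors meets outliers of mass about $p$ on the right. Together they imitate a translation of order $ps$.

\begin{lemma}\label{twopoint}
Let $A\ge1$, $0<s\le p\le1$ and $c_2=1/(16C_2)$. There are probability measures $Q_+$ and $Q_-$ on $[-6A,0]$, each with mass at least $1-s$ at $0$, that have the following property. For every $u\in[0,c_2ps]$ there are probability measures $H_{+,u}$ and $H_{-,u}$ on $\{0\}\cup\{|v|\ge A\}$, each with mass at least $1-p$ at $0$, such that
\[
\|f_0*Q_+*H_{+,u}-\delta_u*f_0*Q_-*H_{-,u}\|_1\le C_2e^{-A/4}.
\]
\end{lemma}

\begin{proof}
We write convolution as a product and $\delta_0$ as $1$. Let $\Gamma_\pm$ be the positive and negative parts of $\Gamma$, viewed as measures. They have equal masses because $\Gamma$ is odd. Let $\lambda_u$ be Lebesgue measure on $[0,u]$. With $h=s/(4C_2)$, define the positive measures
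\[
L_\pm=h\,\Gamma_\pm\,\delta_{-5A},\qquad R=h^{-1}\lambda_u\,\delta_{5A},\qquad N=(L_++L_-)L_-R .
\]
The common mass of $L_\pm$ is at most $s/4$, and the mass of $R$ is at most $p/4$. Moreover, $(L_+-L_-)R=\Gamma\lambda_u$.

Put $T=1+R-L_-R+N$. Expanding the products gives
\begin{align*}
(1+L_-)T&=1+G_+,& G_+&=R+L_-+L_+L_-R+L_-N,\\
(1+L_+)T&=1+\Gamma\lambda_u+G_-,& G_-&=R+L_++L_-^2R+L_+N .
\end{align*}
It follows that
\begin{equation}\label{identity}
(1+L_+)(1+G_+)=(1+L_-)(1+\Gamma\lambda_u+G_-).
\end{equation}
The measures $G_\pm$ are positive and have the same mass, which is at most $p$. The measures $L_\pm$ are supported in $[-6A,-4A]$ and $R$ is supported in $[5A,6A]$. Hence $G_\pm$ are supported in $\{|v|\ge2A\}$.

We have $-f_0'\lambda_u=\delta_uf_0-f_0$ and $u\le1$. Lemma \ref{deriv} therefore gives
\[
\|f_0(1+\Gamma\lambda_u)-\delta_uf_0\|_1\le C_2e^{-A/4}.
\]
Let $Q_\pm$, $H_{+,u}$ and $H_{-,u}$ be the probability measures proportional to $1+L_\pm$, $1+G_+$ and $1+\delta_{-u}G_-$, respectively. The measures $Q_\pm$ do not depend on $u$. To conclude, convolve \eqref{identity} with $f_0$ and divide by $(1+\|L_+\|_1)(1+\|G_+\|_1)$.
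\end{proof}

\subsection{Lower bound in Theorem \ref{minimax}}

Take Gaussian errors, no outliers, and two slopes whose first coordinates differ by $c/\sqrt n$. The Kullback--Leibler divergence between the two samples is at most $Cc^2$. Le Cam's two-point bound gives the term $n^{-1/2}$.

For the other term, let $p>0$, $A\ge8\log n$ and $s=\min(p,A^{-q})$. Put $\Delta=c_2ps/2$ and $u(x)=\Delta(1+x_1)\in[0,c_2ps]$. Consider two models.
\begin{itemize}
\item Model $+$ has regression function $0$, errors $f_0*Q_+$, and shifts $H_{+,u(x)}$ given $x$.
\item Model $-$ has regression function $u(x)$, errors $f_0*Q_-$, and shifts $H_{-,u(x)}$ given $x$.
\end{itemize}
In each, the mean of the error is moved to the intercept. By Lemma \ref{twopoint}, the total variation distance between the two samples is at most $C_2ne^{-A/4}\to0$. The first coordinates of the two slopes differ by $\Delta$.

Because $s(6A)^q\le6^q$, the centered errors have $L^q$ norm at most a constant $C_q\ge1$. Choose $A=C_qa$, which is allowed if $C_0\ge8$, and divide $y_i$ by $C_q$. Both models now belong to $\mathcal P_q(p,a)$, and their slopes differ by at least $cp\min(p,a^{-q})$. Le Cam's bound completes the proof. \qed

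\subsection{Upper bound in Theorem \ref{minimax}}

Take $\gamma=\infty$, $\tau=1$, $M=M_0$, $p_0=c_0/M_0^4$ and $C_0=12M_0$. Theorem \ref{rate} applies along any sequence of models in $\mathcal P_q(p,a)$. It gives the uniform rate $n^{-1/2}+p^2$. It remains to attain $n^{-1/2}+pa^{-q}$.

Draw $T$ uniformly in $[a/4,a/2]$, independently of the data. Retain the observations with $w_i=1$ and $|y_i-z_i^\top\tilde\theta|\le T$, and solve \eqref{lasso} again on them. Put $\epsilon_i'=\epsilon_i-e_M$. We compare the retained set with
\[
I=\{i:\ w_i=1,\ \alpha_i=0,\ |\epsilon_i'|\le T\}.
\]
Let $\delta=C'(p+n^{-1/2})$. By Lemma \ref{prelim}, the event $\max_iw_i|z_i^\top(\tilde\theta-\theta_M)|\le\delta$ has limiting probability as close to one as we wish if $C'$ is large. For large $n$ we have $\delta\le a/8$. On this event, an observation that belongs to exactly one of the two sets satisfies either
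\[
\big||\epsilon_i'|-T\big|\le\delta,\qquad\text{or}\qquad\alpha_i\ne0\ \text{ and }\ |\epsilon_i'|\ge a/4 .
\]
The expected proportion of observations with one of these properties is at most
\[
(8\delta/a+p)\,\PP(|\epsilon_i'|\ge a/8)\le Ca^{-q}(\delta+p).
\]

By \eqref{huberloc} and since $a\to\infty$, for each $T$ there is $e(T)\in[-1,1]$ such that
\[
\E\big[\psi^H(\epsilon_i-e(T))\one\{|\epsilon_i'|\le T\}\,\big|\,T\big]=0 .
\]
Consider the gradient at $(\beta_0+e(T),\beta)$ of the Huber criterion over $I$. Given $T$, it is an average of $n$ independent bounded terms, which are centered by \eqref{gross}. The gradient over the retained set is therefore $O_P(n^{-1/2}+pa^{-q})$. All central observations are retained, so \eqref{convex} also holds for the new fit. This gives the required rate. \qed

\subsection{Proof of Theorem \ref{fixed}}

Let $A=\max(a,8\log n)$, so that $A^q=o(n^{1/4})$. As $p$ is only an upper bound, we may decrease it. Along a subsequence, we can then assume that $pA^q\to0$ while $n^{1/4}p$ stays away from zero. For the second claim, we can assume in addition that $n^{1/4}p\to\infty$. Extract a further subsequence $n_j$ such that $\sum_jp_j^{1/q}A_j<\infty$.

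Apply Lemma \ref{twopoint} with $s=p_j$ and $A=A_j$, and denote the resulting measures by $Q^j_\pm$ and $H^j_{\pm,u}$. Put $\Delta_j=c_2p_j^2/2$ and $u_j(x)=\Delta_j(1+x_1)$. For a sequence of signs $\omega=(\omega_j)$, define a model as follows.
\begin{itemize}
\item The regression function is $\sum_{j:\,\omega_j=-}u_j(x)$.
\item The error is the sum of independent variables with distributions $f_0,Q^1_{\omega_1},Q^2_{\omega_2},\dots$ This series converges in $L^q$. Its mean is moved to the intercept.
\item At sample size $n_j$, the shifts have distribution $H^j_{\omega_j,u_j(x)}$ given $x$. At other sample sizes they vanish.
\end{itemize}
The coefficients and the error distribution do not depend on $n$.

Flipping $\omega_j$ changes $\beta_1$ by $\Delta_j$. It changes the distribution of the sample of size $n_j$ by at most $C_2/n_j$ in total variation, since convolution with a common distribution does not increase this distance. Let $E_j$ be the event $\{\check\beta_1-\beta_1\ge\Delta_j/2\}$ if $\omega_j=+$, and the event $\{\check\beta_1-\beta_1\le-\Delta_j/2\}$ if $\omega_j=-$. When the other signs are fixed, these two events cover the sample space.

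Drawing the signs independently and uniformly, we get $\E_\omega\PP_\omega(E_j)\ge1/2-o(1)$. By the reverse Fatou lemma, $\limsup_j\PP_\omega(E_j)\ge1/2$ for some $\omega$. As $\sqrt{n_j}\Delta_j$ stays away from zero, this excludes a centered normal limit. If $\sqrt{n_j}\Delta_j\to\infty$, it also excludes boundedness in probability. \qed

\section{Proof of Theorem \ref{size}}

Increasing $a$ shrinks the set of models, so we may take $a=cd_n\to\infty$. Let $f$ be the error density, let $\|\cdot\|_f$ be the norm of $L^2(f)$, and put $\Lambda_z=f(\cdot-z)/f$.

Let $\Omega=\{|\re z|<4a,\ |\im z|<1\}$ in case (i), and $\Omega=\{|z|<4a\}$ in the other two cases. The map $z\mapsto\Lambda_z\in L^2(f)$ is holomorphic near $\overline\Omega$ and satisfies the following bounds there.
\begin{itemize}
\item[(i)] Since $\re\{\nu+(v-z)^2\}\ge\nu-1+(v-\re z)^2$, we have $\|\Lambda_z\|_f\le C(1+|z|)^{\nu+1}$.
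\item[(ii)] A direct computation gives $\|\Lambda_z\|_f=e^{|z|^2/2}$.
\item[(iii)] Here $f(v)\ge C^{-1}(1+|v|)^{-2l}$ and $|\sinc z|\le Ce^{|\im z|}/(1+|\re z|)$, so $\|\Lambda_z\|_f\le Ce^{C|z|}$.
\end{itemize}

\begin{lemma}\label{approx}
Let $\Lambda_0'$ be the derivative of $z\mapsto\Lambda_z$ at $0$. If $c$ is small enough, there are signed measures $\xi_n$ on $[2a,3a]$ such that $\|\xi_n\|_1\le n^{\kappa/2}$ and $\|\Lambda_0'-\int\Lambda_v\,\xi_n(dv)\|_f\to0$.
\end{lemma}

\begin{proof}
By the Hahn--Banach theorem, the infimum of the distance over such measures equals
\[
\sup_{\|\chi\|_f\le1}\Big\{G'(0)-n^{\kappa/2}\sup_{[2a,3a]}|G|\Big\},\qquad G(z)=\int\chi\Lambda_zf,
\]
where $\chi$ is real. If the expression in braces is nonnegative, then $|G|\le Cn^{-\kappa/2}$ on $[2a,3a]$. It suffices to show that this bound forces $G'(0)\to0$ uniformly.

Let $\mathfrak h(z)$ be the harmonic measure of the segment $[2a,3a]$ in $\Omega\setminus[2a,3a]$. We use the two-constants theorem (Ransford, 1995, Section 4.3): if a holomorphic function satisfies $|G|\le K_1$ on the segment and $|G|\le K_2$ on $\Omega$, then $|G(z)|\le K_1^{\mathfrak h(z)}K_2^{1-\mathfrak h(z)}$.

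Let $|z|\le1/2$. In cases (ii) and (iii), scaling shows that $\mathfrak h(z)\ge c'$ for an absolute constant $c'>0$. In case (i), comparison with the rectangle $(2a-2,2a+1)\times(-1,1)$ gives $\mathfrak h(2a-1)\ge c'$. Harnack's inequality along a chain of $O(a)$ discs then gives $\mathfrak h(z)\ge e^{-Ca}$. Thus, for large $n$, $\log|G(z)|$ is at most
\[
Ca-\tfrac\kappa4e^{-Ca}\log n,\qquad Ca^2-\tfrac\kappa4c'\log n,\qquad Ca-\tfrac\kappa4c'\log n
\]
in cases (i), (ii) and (iii), respectively. The corresponding orders of $d_n$ are $\log\log n$, $\sqrt{\log n}$ and $\log n$. Each bound therefore tends to $-\infty$ if $c$ is small. Cauchy's estimate gives $G'(0)\to0$.
\end{proof}

Taking the inner product with the constant function $1$ in Lemma \ref{approx} shows that $\xi_n(\R)\to0$. Write $\xi_n=\xi_+-\xi_-$ for the Jordan decomposition. Fix $h>0$ and let $u=u(x)=h(1+x_1)/\sqrt n$. Consider two models with error density $f$.
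\begin{itemize}
\item The first has regression function $0$ and shifts $(1-u\|\xi_+\|_1)\delta_0+u\xi_+$.
\item The second has regression function $u$ and shifts $(1-u\|\xi_-\|_1)\delta_0+u\,\xi_-*\delta_{-u}$.
\end{itemize}
Both are admissible for large $n$, because $u\|\xi_\pm\|_1\le2hn^{-1/2+\kappa/2}=o(p)$. Their conditional densities $f_1$ and $f_2$ of $y_i$ given $x$ satisfy
\[
\frac{f_2-f_1}f=(1-u\|\xi_-\|_1)(\Lambda_u-1)+u\,\xi_n(\R)-u\int\Lambda_v\,\xi_n(dv).
\]
Since $\|\Lambda_u-1-u\Lambda_0'\|_f=O(u^2)$, the right side has norm $o(n^{-1/2})$, uniformly in $x$. As $f_1\ge f/2$, the $\chi^2$ divergence per observation is $o(1/n)$. The total variation distance between the two samples therefore tends to zero, while their slopes differ by $h/\sqrt n$. Since $h$ is arbitrary, no estimator is uniformly root-$n$ consistent. \qed

\end{document}
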